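# THE EXACT STEP-SIZE RANGE FOR GENERAL SYSTEMS OF VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the general system of variational inequalities with two inverse-strongly monotone mappings on a closed convex set $C$, not contained in a line, in a real Hilbert space. Let $h_1,h_2$ be the step sizes divided by the constants of inverse-strong monotonicity. The usual hypothesis is $\max\{h_1,h_2\}\le2$. We replace it by
$$h_1h_2-4\le c\,(h_1-2)(h_2-2),$$
where $c$ is determined by the angles between the normal spaces of $C$. Under this condition the system is solvable when $C$ is bounded. For mappings given on the whole space, an explicit scheme then converges strongly whenever a solution exists. When the condition fails, uniqueness is lost even for gradients of strongly convex quadratics. For pointwise constraints given by a bounded set, the condition characterizes solvability in $L^2$ for all such mappings, and it separates dimension-free from exponential oracle complexity. For affine mappings on powers of a rational polytope, it separates polynomial time from PPAD-hardness.

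**Key Words and Phrases:** General system of variational inequalities, inverse-strongly monotone mapping, Friedrichs angle, nonexpansive mapping, fixed point, complexity.

**2020 Mathematics Subject Classification:** 47J20, 47H09, 47H10, 90C33, 68Q17.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is a closed convex set that is not contained in a line. Given mappings $F_1,F_2$ and numbers $\nu_1,\nu_2>0$, the general system of variational inequalities (GSVI) asks for $(x^*,y^*)\in C\times C$ with
$$\begin{cases}\langle \nu_1F_1y^*+x^*-y^*,\,v-x^*\rangle\ge0,&\forall v\in C,\\ \langle \nu_2F_2x^*+y^*-x^*,\,v-y^*\rangle\ge0,&\forall v\in C.\end{cases}\tag{1.1}$$
It was introduced by Ceng, Wang and Yao [6], after Verma [19] had treated $F_1=F_2$. One usually takes $F_j$ to be $\zeta_j$-inverse-strongly monotone and, with $h_j:=\nu_j/\zeta_j$, requires
$$\max\{h_1,h_2\}\le2.\tag{1.2}$$
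This makes $P_C(I-\nu_1F_1)P_C(I-\nu_2F_2)$ nonexpansive. See [6], [21] and the composite schemes of Latif, Alofi, Al-Mazrooei and Yao [12].

One cannot enforce (1.2) by decreasing $\nu_1,\nu_2$, because the solutions depend on them, contrary to an identity used in [12, Section 3]. For example, if $C=H$, $F_1y=y-e$ with $e\ne0$, $F_2x=x$ and $\nu_j\in(0,2)$, then $x^*=\nu_1e/(\nu_1+\nu_2-\nu_1\nu_2)$. The step sizes are thus part of the problem, and the basic question is for which of them the problem is well posed and can be solved.

The answer depends on $C$ through a single number $c=c(C)\in\{-1\}\cup[0,1]$, defined in Section 2 by the angles between the normal spaces of $C$. The condition is
$$h_1h_2-4\le c\,(h_1-2)(h_2-2).\tag{1.3}$$
Its three main cases are the three classical means.

| The set $C$ | $c(C)$ | Condition (1.3) |
|---|---|---|
| affine subspace | $-1$ | $2h_1h_2/(h_1+h_2)\le2$ |
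| box, orthant or order interval in $L^2$ (not affine) | $0$ | $\sqrt{h_1h_2}\le2$ |
| ball, or nonpolyhedral set of finite dimension | $1$ | $(h_1+h_2)/2\le2$ |

On a box, therefore, one step size may be arbitrarily large. We prove the following.

1. Under (1.3), the GSVI is equivalent to a fixed point problem for an explicit nonexpansive mapping of $H\times H$. This gives existence for bounded $C$. If a solution exists and the $F_j$ are given on $H$, it also gives a strongly convergent scheme with residual $O(1/n)$ (Theorem 3.1).
2. For each individual $C$, condition (1.3) holds if and only if there is at most one solution whenever the $F_j$ are strongly monotone and have inverse-strong monotonicity constants greater than $\zeta_j$ (Theorem 3.2).
3. Let $K$ be bounded, closed, convex and not contained in a line, and let (1.3) fail for $c(K)$. Then some system on $L^2(0,1;K)$ has residual bounded away from zero. On $K^n$, with the normalized norm, a fixed accuracy costs exponentially many evaluations (Theorem 3.3).
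4. If $K$ is moreover a rational polytope and the data are rational and affine, the problem on $K^n$ can be solved to a prescribed accuracy in polynomial time under (1.3), and is PPAD-hard otherwise (Theorem 3.4).

The closest earlier results concern averaged mappings. Ogura and Yamada [15] bounded the averagedness constant of a composition. Bauschke, Bendit and Moursi [4] computed it for two linear projections in terms of the Friedrichs angle. Corollary 3.2 below is a nonlinear counterpart of their formula, with a forward step between the projections. Our scheme uses a known idea, that a surplus of comonotonicity in one operator can compensate a deficit in another; see Bartz, Dao and Phan [3]. Together with [15], this idea already yields the sufficiency of $h_1+h_2\le4$. To our knowledge, the dependence on $C$ and the converse statements for (1.1) are new. The lower bounds are reductions from the known results collected in Lemma 2.4. The influence of the constraint set on the complexity of a single variational inequality over $\ell_p$ balls is studied in [1].

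## 2. Preliminaries

We use standard facts on projections and nonexpansive mappings from [5]. A mapping $F$ is $\zeta$-inverse-strongly monotone ($\zeta$-ism) if
$$\langle Fx-Fy,x-y\rangle\ge\zeta\|Fx-Fy\|^2$$
on its domain. Equivalently, $I-2\zeta F$ is nonexpansive. By the Kirszbraun–Valentine theorem, such a mapping has a $\zeta$-ism extension to $H$. We take all mappings to be defined on $H$, which is thus no restriction in questions of existence and uniqueness. We call $F$ *strictly $\zeta$-ism* if it is strongly monotone and $\zeta'$-ism for some $\zeta'>\zeta$.

The solutions of (1.1) are the zeros of the residual
$$\operatorname{res}(x,y):=\|x-P_C(y-\nu_1F_1y)\|+\|y-P_C(x-\nu_2F_2x)\|.$$
A pair in $H\times H$ with residual at most $\varepsilon$ is an *$\varepsilon$-solution*.

For $x\in C$, let $N_C(x)$ be the normal cone, and put
$$M_x:=\overline{\operatorname{span}}\,N_C(x),\qquad L_x:=M_x^\perp,\qquad \Pi_x:=P_{L_x}.$$
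For closed subspaces $U,V$ with $W=U\cap V$, the cosine of the Friedrichs angle is
$$c(U,V):=\sup\{\langle u,v\rangle:\ u\in U\cap W^\perp,\ v\in V\cap W^\perp,\ \|u\|,\|v\|\le1\}.$$

**Definition 2.1.** If $C$ is affine, put $c(C):=-1$. Otherwise put
$$c(C):=\sup_{x,y\in C}c(M_x,M_y).$$

**Lemma 2.1.** (see [7]) *For closed subspaces $U,V$ one has $c(U,V)=c(U^\perp,V^\perp)$, and*
$$d(u,V)\ge\sqrt{1-c(U,V)^2}\;d(u,U\cap V),\quad\forall u\in U.$$

**Lemma 2.2.** *If $x\in C$, $\xi\in L_x$ and $n\in N_C(x)$, then $P_C(x+t(\xi+n))=x+t\xi+o(t)$ as $t\downarrow0$.*

*Proof.* The directional derivative of $P_C$ at $x$ is the projection onto the tangent cone [22]. That cone is the polar of $N_C(x)$, so the projection of $\xi+n$ onto it is $\xi$. □

**Lemma 2.3.** (see [20], [13]) *Let $S$ be a nonexpansive self-mapping of a Hilbert space with a fixed point, and let $w_{n+1}=\frac1{n+2}w_0+\frac{n+1}{n+2}Sw_n$. Then $w_n\to w^*:=P_{\operatorname{Fix}(S)}w_0$ and $\|w_n-Sw_n\|\le2\|w_0-w^*\|/(n+1)$.*

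For a probability measure $\mu$ and a closed convex subset $K$ of a Hilbert space $E$, write
$$K_\mu:=\{v\in L^2(\mu;E):v\in K\text{ a.e.}\},\qquad Q_\mu:=[-1,1]_\mu.$$
The projection onto $K_\mu$ acts pointwise. For Lebesgue measure on $(0,1)$, this set is $L^2(0,1;K)$. For the uniform measure on $n$ points it is $K^n$, which always carries the normalized norm $(\frac1n\sum\|v_i\|^2)^{1/2}$.

**Lemma 2.4.** *(i)* (see [14]) *Every noncompact closed convex subset of a Banach space has a Lipschitz self-mapping $f$ with $\inf\|v-f(v)\|>0$.*

*(ii)* (see [17], [2], which build on [10]) *There are $L,\alpha>0$ with the following property. A randomized algorithm that finds, for every $L$-Lipschitz self-mapping $f$ of $[-1,1]^n$ and with probability at least $2/3$, a point with $\|v-f(v)\|\le\alpha$ needs $2^{\Omega(n)}$ evaluations of $f$.*

*(iii) Given a rational matrix $N$, a rational vector $g$ and a rational $\alpha>0$, it is PPAD-hard to find $v\in[-1,1]^n$ with*
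$$(Nv+g)_i\,(t-v_i)\ge-\alpha,\quad\forall t\in[-1,1],\ i=1,\dots,n.\tag{2.1}$$
*Indeed, this problem includes approximate equilibria of two-action polymatrix games* [18]. *For symmetric $N$ it is CLS-hard* [8].

The next result gives the values of $c(C)$ quoted in the introduction.

**Proposition 2.1.** *(i) A non-affine order interval in an $L^2$ space, with infinite bounds allowed, has $c=0$. A ball has $c=1$.*

*(ii) For a non-affine polyhedron in $\mathbf R^k$, $c$ is the largest Friedrichs cosine between the direction spaces of two faces. In particular, $c<1$.*

*(iii) A finite-dimensional closed convex set that is not polyhedral has $c=1$.*

*Proof.* (i) For an order interval, $M_x$ consists of the functions supported where $x$ meets a bound. The parts of $M_x$ and $M_y$ orthogonal to their intersection therefore have disjoint supports. For a ball, take nearby boundary points.

(ii) Here $L_x$ is the direction space of the face that contains $x$ in its relative interior. There are finitely many faces, and every Friedrichs cosine in $\mathbf R^k$ is less than $1$.

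(iii) The spaces $L_x$ do not depend on the ambient space, so we may assume that $C$ has interior points. If $c(C)<1$, compactness of the sphere shows that only finitely many unit normals occur at smooth boundary points. Since $C$ is the intersection of the corresponding half-spaces [16, Theorem 18.8], it is polyhedral. □

For instance, an equilateral triangle has $c=1/2$, and (1.3) becomes $(h_1+2)(h_2+2)\le16$.

## 3. Main results

In this section $F_j$ is $\zeta_j$-ism for $j=1,2$. By the symmetry of (1.1), we assume that $h_1\ge h_2$. We write
$$A:=\nu_1F_1,\quad B:=\nu_2F_2,\quad T:=P_C(I-B)P_C,\quad\theta:=\min\{1/h_1,1/2\}.$$
Thus $A$ is $(1/h_1)$-ism and $B$ is $(1/h_2)$-ism.

Since $|c|\le1$, condition (1.3) holds if $h_1\le2$, and it fails if $h_1>2$ and $h_2\ge2$. In the remaining case $h_1>2>h_2$, it is equivalent to
$$\frac{h_1}{h_1-2}\ge1+c+\frac{h_2}{2-h_2}.\tag{3.1}$$

Equip $H\times H$ with the norm given by $\|(y,z)\|_\theta^2=(1-\theta)\|y\|^2+\theta\|z\|^2$, and define $S$ by
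$$\begin{cases}p=y-2\theta Ay,\qquad q=z-2(1-\theta)(z-Tz),\\ g=(1-\theta)p+\theta q,\\ S(y,z)=(2g-p,\;2g-q).\end{cases}\tag{3.2}$$
Starting from any $w_0\in H\times H$, our explicit scheme is
$$w_{n+1}=\tfrac1{n+2}w_0+\tfrac{n+1}{n+2}Sw_n,\qquad w_n=(y_n,z_n),\qquad x_n=P_Cz_n.\tag{3.3}$$
Each step uses two projections and one evaluation of each $F_j$.

We first show that a set with $c(C)<1$ behaves like a polyhedron along every Lipschitz curve.

**Proposition 3.1.** *Assume that $c(C)<1$. Let $z:[0,1]\to H$ be Lipschitz, $x(t)=P_Cz(t)$ and $n(t)=z(t)-x(t)$. Then $\dot x(t)\in L_{x(t)}$ and $\dot n(t)\in M_{x(t)}$ for almost every $t$.*

*Proof.* Both curves are differentiable on a set $D\subset(0,1)$ of full measure. If $t\in D$ and $m\in N_C(x(t))$, the function $s\mapsto\langle m,x(s)\rangle$ has a maximum at $t$. Hence $\dot x(t)\in L_{x(t)}$. It remains to prove that $v(t):=\Pi_{x(t)}\dot n(t)$ vanishes almost everywhere.

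We claim that the vectors $v(t)$ lie in a separable subspace. By repeatedly taking closed spans and images under $P_C$, we obtain a separable closed subspace $H_0$ that contains the curve $z$ and is invariant under $P_C$. Let $\Pi=P_{H_0}$. For $p\in C$ and $w=\Pi p$,
$$\|w-P_Cw\|^2=\langle w-P_Cw,\,p-P_Cw\rangle\le0.$$
So $\Pi C\subset C$. Consequently $\Pi N_C(x)\subset N_C(x)$ for $x\in C\cap H_0$, and $\Pi$ commutes with $\Pi_x$. This gives $v(t)\in H_0$, as claimed.

The separable set $\{(t,v(t)):t\in D\}$ has only countably many isolated points. At any other point there are $s_k\to t$, $s_k\ne t$, with $v(s_k)\to v(t)$. Then $d(v(t),L_{x(s_k)})\to0$. The cosines $c(L_{x(t)},L_{x(s_k)})$ are bounded away from $1$, so Lemma 2.1 provides
$$v_k\in L_{x(t)}\cap L_{x(s_k)},\qquad v_k\to v(t).$$
We have $\langle n(s_k)-n(t),v_k\rangle=0$. Dividing by $s_k-t$ and passing to the limit gives $\|v(t)\|^2=\langle\dot n(t),v(t)\rangle=0$. □

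This leads to the basic inequality. The symbol $\Delta$ denotes the difference between the quantities with indices $1$ and $0$.

**Proposition 3.2.** *Let $0<h<2$ and $\kappa\ge\max\{1,\,1+c(C)+\frac h{2-h}\}$. For $i=0,1$, let $z_i,b_i\in H$, $x_i=P_Cz_i$ and $y_i=P_C(x_i-b_i)$. Then*
$$\|\Delta y\|^2+\frac1\kappa\|\Delta z-\Delta y\|^2\le\|\Delta z\|^2-2\Big(\langle\Delta b,\Delta x\rangle-\frac1h\|\Delta b\|^2\Big).\tag{3.4}$$

*Proof.* Put $\gamma=1+c(C)$ and $\beta=h/(2-h)$. For arbitrary vectors, define
$$\mathcal E(z,b,x,y):=\|z\|^2-\|y\|^2-\frac1\kappa\|z-y\|^2-2\langle b,x\rangle+\frac2h\|b\|^2.$$
We must show that $\mathcal E(\Delta z,\Delta b,\Delta x,\Delta y)\ge0$. With $n=z-x$ and $m=x-b-y$, expansion gives
$$\mathcal E=\|n\|^2+\|m\|^2+\frac{\|b\|^2}\beta-\frac{\|n+m+b\|^2}\kappa+2\langle n,x\rangle+2\langle m,y\rangle.\tag{3.5}$$

If $c(C)=1$, then $\kappa\ge2+\beta$. The assertion follows from (3.5), the Cauchy–Schwarz inequality and the monotonicity of $N_C$.

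Let $c(C)<1$. Interpolate $z(t)$ and $b(t)$ linearly, and put
$$x(t)=P_Cz(t),\qquad y(t)=P_C(x(t)-b(t)).$$
Define $n(t),m(t)$ as above. By Proposition 3.1, for almost every $t$,
$$\dot x\in L_{x(t)},\quad\dot n\in M_{x(t)},\quad\dot y\in L_{y(t)},\quad\dot m\in M_{y(t)}.$$
Fix such a $t$. The last two terms of (3.5) vanish at $(\dot z,\dot b,\dot x,\dot y)$. Let $W=M_{x(t)}\cap M_{y(t)}$, and let $n',m',b'$ be the components of $\dot n,\dot m,\dot b$ in $W^\perp$. By Definition 2.1,
$$\|n'+m'\|^2\le\gamma(\|n'\|^2+\|m'\|^2).$$
This includes the affine case, where $n'=m'=0$. Hence
$$\|n'+m'+b'\|^2\le(\gamma+\beta)\big(\|n'\|^2+\|m'\|^2+\|b'\|^2/\beta\big).$$
Moreover, $\dot m+\dot b=\dot x-\dot y\in W^\perp$. So $\dot n+\dot m+\dot b$ and $\dot n$ have the same component in $W$. Since $\kappa\ge\max\{1,\gamma+\beta\}$, we conclude that
$$\mathcal E(\Delta z,\Delta b,\dot x(t),\dot y(t))\ge0\quad\text{a.e.}$$
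The function $\mathcal E$ is jointly concave in its last two arguments. Integrating over $[0,1]$ and applying Jensen's inequality gives (3.4). □

We can now prove the positive result.

**Theorem 3.1.** *Assume (1.3) with $c=c(C)$. Then the following hold.*

*(i) $S$ is nonexpansive, and $(y,z)\mapsto(P_Cz,y)$ is a homeomorphism of the closed convex set $\operatorname{Fix}(S)$ onto the solution set of (1.1).*

*(ii) If $C$ is bounded, (1.1) has a solution.*

*(iii) If (1.1) has a solution, the pairs $(x_n,y_n)$ from (3.3) converge strongly to a solution. With $w^*=P_{\operatorname{Fix}(S)}w_0$,*
$$\operatorname{res}(x_n,y_n)\le\frac{\|w_0-w^*\|_\theta}{\theta(1-\theta)(n+1)}.$$

*(iv) If each $F_j$ is strictly $\zeta_j$-ism, there is at most one solution.*

*The same conclusions hold for $C=K_\mu$ if (1.3) holds with $c=c(K)$.*

*Proof.* **Step 1.** We show that $I-T$ is $(1-\theta)$-ism.

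If $h_1\le2$, then $T$ is nonexpansive and $\theta=1/2$, so this is clear. Otherwise, (3.1) allows us to apply (3.4) with $h=h_2$, $\kappa=h_1/(h_1-2)$ and $b_i=Bx_i$. The bracket in (3.4) is nonnegative, so
$$\|Tz_1-Tz_0\|^2+(1-2\theta)\|(I-T)z_1-(I-T)z_0\|^2\le\|z_1-z_0\|^2.$$
This is the claim. Inequality (3.4) passes from $K$ to $K_\mu$ by integration, and $c$ is not used again. The remaining steps therefore also cover $K_\mu$.

**Step 2.** We prove (i) and (iii).

The mappings $y\mapsto p$ and $z\mapsto q$ in (3.2) are nonexpansive. The mapping $U(p,q)=(2g-p,2g-q)$ is the orthogonal reflection in the diagonal for $\|\cdot\|_\theta$. Hence $S$ is nonexpansive.

For $w=(y,z)$, put $e_1=z-y+Ay$ and $e_2=y-Tz$. Then $Uw-(p,q)=(2\theta e_1,\,2(1-\theta)e_2)$, and so
$$\|w-Sw\|_\theta^2=4\theta(1-\theta)\big(\theta\|e_1\|^2+(1-\theta)\|e_2\|^2\big).$$
It follows that
$$\operatorname{res}(P_Cz,y)\le\|e_1\|+\|e_2\|\le\frac{\|w-Sw\|_\theta}{2\theta(1-\theta)}.\tag{3.6}$$
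Also, $w$ is fixed exactly when $z=y-Ay$ and $y=Tz$. This proves (i), the inverse mapping being $(x,y)\mapsto(y,y-Ay)$. Lemma 2.3 and (3.6) give (iii).

**Step 3.** We prove (ii).

For $0<\lambda<1$, let $w_\lambda=(y,z)$ solve $w_\lambda=\lambda Sw_\lambda$. Since $\|Sw_\lambda\|_\theta\le\|S0\|_\theta+\lambda\|Sw_\lambda\|_\theta$, we have
$$\|w_\lambda-Sw_\lambda\|_\theta=(1-\lambda)\|Sw_\lambda\|_\theta\le\|S0\|_\theta.$$
By (3.6), the vectors $e_1,e_2$ are bounded uniformly in $\lambda$. So are $y=Tz+e_2$ and $z=y-Ay+e_1$, because $Tz\in C$. Therefore $w_\lambda-Sw_\lambda\to0$ as $\lambda\to1$, and the demiclosedness principle gives a fixed point.

**Step 4.** We prove (iv).

For two solutions, put $a_i=Ay_i$ and $z_i=y_i-a_i$. Then $(I-T)z_i=-a_i$, and Step 1 gives
$$\langle\Delta a,\Delta y\rangle\le\theta\|\Delta a\|^2\le\|\Delta a\|^2/h_1.$$
Since $F_1$ is strictly $\zeta_1$-ism, this forces $\Delta a=0$ and then $\Delta y=0$. Hence also $\Delta x=0$. □

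Next we show that (1.3) cannot be weakened for any set $C$.

**Theorem 3.2.** *The system (1.1) has at most one solution for all strictly $\zeta_j$-ism mappings $F_j$ if and only if (1.3) holds with $c=c(C)$. If (1.3) fails, two distinct solutions occur with strictly $\zeta_j$-ism mappings that are gradients of strongly convex quadratic functions.*

*Proof.* Sufficiency is Theorem 3.1(iv). Suppose that (1.3) fails. Then $h_1>2$, and by continuity (1.3) also fails for some pair $(h_1,h)$ with $0<h<\min\{2,h_2\}$. Put $u_1=1-h_1/2<0$ and $u_2=1-h/2\in(0,1)$. The failure reads
$$(1-c)u_1u_2>u_1+u_2.\tag{3.7}$$
Steps 1 and 2 produce $x,y\in C$, $\xi\in L_x$ and $\eta\in L_y$ such that
$$\|\xi-u_1\Pi_x\eta\|<(1-u_1)\|\eta\|,\qquad\|\eta-u_2\Pi_y\xi\|<(1-u_2)\|\xi\|.\tag{3.8}$$

**Step 1.** We treat the case $c\ne0$.

We begin with a sufficient condition for (3.8). Suppose that $c'\in[-1,1)$ satisfies (3.7) in place of $c$, and that there are unit vectors $e_k\in L_x$, $f_k\in L_y$ with
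$$\Pi_xf_k-c'e_k\to0,\qquad\Pi_ye_k-c'f_k\to0.\tag{3.9}$$
The numbers $r_j=1-(1-c')u_j$ satisfy $r_1>0$ and $r_1r_2>1$. For $t$ slightly larger than $1/r_2$, we have $0<t<r_1$ and
$$|t-u_1c'|<1-u_1,\qquad|1/t-u_2c'|<1-u_2.$$
Thus $\xi=te_k$ and $\eta=f_k$ satisfy (3.8) for large $k$.

If $c=-1$, take $c'=-1$ and $f_k=-e_k$ in the direction space of $C$.

If $c>0$, choose $x,y$ with $c(L_x,L_y)$ positive and close to $c$. On $L_x\cap(L_x\cap L_y)^\perp$, the positive operator $\Pi_x\Pi_y$ has norm $c(L_x,L_y)^2$. The number $1$ is not an eigenvalue, so it is not an isolated point of the spectrum. The spectrum therefore contains a point $c'^2$, with $c'\in(0,1)$ close enough to $c$ to satisfy (3.7). Approximate unit eigenvectors $e_k$ and the vectors $f_k=\Pi_ye_k/\|\Pi_ye_k\|$ satisfy (3.9).

**Step 2.** We treat the case $c=0$.

We claim that two of the spaces $L_x$ are nonzero and distinct. After a translation, $0\in C$. Let $X=\overline{\operatorname{span}}\,C$, so that every $L_x$ lies in $X$. Suppose that all nonzero $L_x$ coincide. Since $p-q\in L_{(p+q)/2}$ for $p,q\in C$, they all equal $X$.

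As $C$ is not affine, there is $z\in X\setminus C$. Put $p=P_Cz$. The half-space
$$O=\{w\in X:\langle w-p,z-p\rangle>0\}$$
misses $C$. For $w\in O$, the nonzero vector $w-P_Cw\in X$ is normal at $P_Cw$, and so $L_{P_Cw}=\{0\}$. By Proposition 3.1, $P_C$ is constant on every segment in $O$. Thus $O-p\subset N_C(p)$, which forces $C\subset p+\mathbf R(z-p)$. This contradiction proves the claim.

Take such a pair $L_x,L_y$. If neither contains the other, unit vectors in them orthogonal to $L_x\cap L_y$ satisfy (3.9) with $c'=0$, and Step 1 applies.

Otherwise, name the points so that $\{0\}\ne L_x\subsetneq L_y$. Choose unit vectors $v\in L_x$ and $f\in L_y\cap L_x^\perp$. Since $h_1h>4$, there is $\tau$ with $1/h<\tau<h_1/4$. Put
$$\xi=(1+\tau s^2)v,\qquad\eta=v+sf.$$
At $s=0$, both relations in (3.8) are equalities. Comparison of the coefficients of $s^2$ reduces them to $\tau<h_1/4$ and $\tau h>1$. So (3.8) holds for small $s>0$.

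**Step 3.** We construct two solutions.

Put
$$a=\tfrac{h_1}2\eta-(\xi-u_1\Pi_x\eta),\qquad b=\tfrac h2\xi-(\eta-u_2\Pi_y\xi).$$
Then $\eta-a-\xi\in M_x$ and $\xi-b-\eta\in M_y$, while (3.8) says that
$$\|a\|^2<h_1\langle a,\eta\rangle,\qquad\|b\|^2<h\langle b,\xi\rangle.$$
After a small change of $a$ and $b$, we may assume that
$$\eta-a-\xi=n_1-n_0,\qquad\xi-b-\eta=m_1-m_0,$$
where $n_i\in N_C(x)$ and $m_i\in N_C(y)$. For $t>0$, define
$$z_0=x+tn_0,\quad z_1=x+t(\xi+n_1),\quad z_0'=y+tm_0,\quad z_1'=y+t(\eta+m_1),$$
$$x_i=P_Cz_i,\qquad y_i=P_Cz_i',\qquad a_i=y_i-z_i,\qquad b_i=x_i-z_i'.$$
By Lemma 2.2, $(\Delta x,\Delta y,\Delta a,\Delta b)/t\to(\xi,\eta,a,b)$. Fix $t$ so small that
$$\|\Delta a\|^2<h_1\langle\Delta a,\Delta y\rangle,\qquad\|\Delta b\|^2<h\langle\Delta b,\Delta x\rangle.\tag{3.10}$$

The first inequality gives $\|\Delta a-\frac{h_1}2\Delta y\|=\lambda\|\Delta y\|$ with $0\le\lambda<h_1/2$. Two vectors of equal length are exchanged by a self-adjoint isometry. Hence there is such an isometry $J$ with $(\frac{h_1}2I+\lambda J)\Delta y=\Delta a$.

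We obtain an affine mapping $A_0$ with $A_0y_i=a_i$, whose linear part is self-adjoint with spectrum in $(0,h_1)$. In the same way we obtain $B_0$ with $B_0x_i=b_i$ and spectrum in $(0,h)$. The mappings $F_1=A_0/\nu_1$ and $F_2=B_0/\nu_2$ have the required properties, and $(x_0,y_0)\ne(x_1,y_1)$ both solve (1.1). □

Proposition 2.1 now gives a characterization of polyhedra.

**Corollary 3.1.** *Let $C$ have finite dimension at least two. The uniqueness property of Theorem 3.2 holds for some pair with $h_1+h_2>4$ if and only if $C$ is polyhedral.*

**Corollary 3.2.** *Let $C$ be neither affine nor contained in a line, and let $0<h<2$. The least $\kappa>0$ such that $P_C(I-B)P_C$ is $\frac\kappa{1+\kappa}$-averaged for every $(1/h)$-ism mapping $B$ is*
$$\kappa=1+c(C)+\frac h{2-h}.$$

*Proof.* This value works by (3.4). If a smaller one worked, we could take it greater than $1$ and put $h_1=2\kappa/(\kappa-1)$, $h_2=h$. Steps 1 and 4 in the proof of Theorem 3.1 would give uniqueness although (3.1) fails. This contradicts Theorem 3.2. □

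We turn to existence and complexity. Let $K$ be a bounded closed convex subset of a Hilbert space $E$, not contained in a line, and suppose that (1.3) fails for $c(K)$. We shall use the two solutions found above to encode an arbitrary Lipschitz fixed point problem.

Take $B_0,a_i,y_i$ from the proof of Theorem 3.2, applied to $K$. Since $h<2$, the mapping $T_0=P_K(I-B_0)P_K$ is a contraction with some constant $\ell<1$. Put $e=\Delta a/\|\Delta a\|$. For $s\in\mathbf R$, define $Y(s)$ and $\phi(s)$ by
$$Y(s)=T_0(Y(s)-a_0-se),\qquad\phi(s)=\langle Y(s),e\rangle.$$
The function $\phi$ is bounded and Lipschitz. Since $Y(0)=y_0$ and $Y(\|\Delta a\|)=y_1$, inequality (3.10) gives
$$\Lambda:=\operatorname{ess\,sup}\phi'>1/h_1.$$
Fix $\rho\in(0,1)$ with $\Lambda(1-\rho)/(1+\rho)^2\ge1/h_1$. For $s_0\in\mathbf R$ and $\delta>0$, put
$$\psi(t)=\frac{\phi(s_0+\delta t)-\phi(s_0)}{\Lambda\delta}.$$
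All difference quotients of $\psi$ are at most $1$. Scalar functions such as $\psi$ will act pointwise on $L^2(\mu)$.

**Proposition 3.3.** *Let $V:L^2(\mu)\to L^2(\mu)$ be $\rho$-Lipschitz. For $x,y\in L^2(\mu;E)$, define*
$$u=\frac{\langle y(\cdot),e\rangle-\phi(s_0)}{\Lambda\delta},\quad\sigma=u-Vu,\quad Ay=a_0+(s_0+\delta\sigma)e,\quad Bx=B_0\circ x.\tag{3.11}$$
*Then $A$ is $(1/h_1)$-ism and $B$ is $(1/h_2)$-ism. For the corresponding system on $K_\mu$,*
$$\|u-\psi(\sigma)\|\le\frac{\operatorname{res}(x,y)}{(1-\ell)\Lambda\delta}.\tag{3.12}$$

*Proof.* The assertion on $B$ is clear. For two arguments of $A$,
$$\langle\Delta(Ay),\Delta y\rangle=\Lambda\delta^2\langle\Delta\sigma,\Delta u\rangle\ge\Lambda\delta^2\frac{1-\rho}{(1+\rho)^2}\|\Delta\sigma\|^2\ge\frac1{h_1}\|\Delta(Ay)\|^2.$$
Since $I-B$ is nonexpansive, $\|y-T(y-Ay)\|\le\operatorname{res}(x,y)$. At almost every $\omega$, the vector $Y(s_0+\delta\sigma(\omega))$ is the fixed point of the $\ell$-contraction $p\mapsto T_0(p-(Ay)(\omega))$. Hence
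$$\|y-Y(s_0+\delta\sigma)\|\le\frac{\operatorname{res}(x,y)}{1-\ell}.$$
Taking the component along $e$ gives (3.12). □

**Theorem 3.3.** *Let $K$ be a bounded closed convex subset of a Hilbert space, not contained in a line. Fix $\nu_j,\zeta_j>0$, and let $c=c(K)$.*

*(i) If (1.3) holds, every system with $\zeta_j$-ism mappings on $L^2(0,1;K)$ or $K^n$ has a solution. Scheme (3.3) with $w_0=0$ finds an $\varepsilon$-solution, $0<\varepsilon\le1$, in $O(1/\varepsilon)$ steps. The constant depends only on $K,\nu_j,\zeta_j$ and a bound for $\|F_j(0)\|$.*

*(ii) If (1.3) fails, there are $\varepsilon_0>0$ and $\zeta_j$-ism mappings for which the system on $L^2(0,1;K)$ has no $\varepsilon_0$-solution.*

*(iii) If (1.3) fails, there are $\varepsilon_0,D>0$, independent of $n$, with the following property. A randomized algorithm that finds an $\varepsilon_0$-solution on $K^n$ with probability at least $2/3$, for all $\zeta_j$-ism mappings with $\|F_j(0)\|\le D$, needs $2^{\Omega(n)}$ evaluations of these mappings.*

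*Proof.* Part (i) follows from Theorem 3.1, since every fixed point of $S$ has the form $(y,y-Ay)$ with $y\in K_\mu$.

For (ii) and (iii), fix $L,\alpha>0$, and let $f:Q_\mu\to Q_\mu$ be $L$-Lipschitz. Put
$$\lambda=\frac\rho{1+L},\qquad\tau=\frac{\lambda(1-\lambda)\alpha}2,\qquad Vu=\lambda\big(u-f(P_{Q_\mu}u)\big).$$
Choose a point $s_0$ at which $\phi'$ exists and is close to $\Lambda$, and then a small $\delta$, so that
$$|\psi(t)-t|\le\tau,\quad\forall t\in[-1,1].$$
Let $\varepsilon_0=(1-\ell)\Lambda\delta\tau$. These constants do not depend on $\mu$ or $f$.

Suppose that $(x,y)$ is an $\varepsilon_0$-solution of the system defined by (3.11). Put $v=f(P_{Q_\mu}u)\in Q_\mu$, so that $\sigma=(1-\lambda)u+\lambda v$. The function $\chi(t)=t-(1-\lambda)\psi(t)$ has all difference quotients at least $\lambda$. Moreover,
$$\chi(\sigma)-\lambda v=(1-\lambda)(u-\psi(\sigma)),\qquad\chi(v)-\lambda v=(1-\lambda)(v-\psi(v)).$$
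Both right-hand sides have norm at most $\tau$, the first by (3.12). Thus $\lambda\|\sigma-v\|\le2\tau$. Since $\sigma-v=(1-\lambda)(u-v)$, we obtain
$$\|P_{Q_\mu}u-f(P_{Q_\mu}u)\|\le\|u-v\|\le\alpha.\tag{3.13}$$

For Lebesgue measure, $Q_\mu$ is not compact. By Lemma 2.4(i), we can choose $f,L,\alpha$ so that (3.13) is impossible. This proves (ii).

For the uniform measure on $n$ points, take $L,\alpha$ from Lemma 2.4(ii). The norms $\|A0\|$ and $\|B0\|$ are bounded independently of $n$ and $f$. An evaluation of $A$ costs one evaluation of $f$, while $B$ and $K$ do not involve $f$. By (3.13), an $\varepsilon_0$-solution yields an $\alpha$-approximate fixed point of $f$. This proves (iii). □

The same threshold governs explicitly given affine problems.

**Theorem 3.4.** *Fix a rational polytope $K\subset\mathbf R^k$ of dimension at least two, and rational $\nu_j,\zeta_j>0$. The input consists of $n$, rational affine $\zeta_j$-ism mappings $F_j$ on $(\mathbf R^k)^n$, and a rational $\varepsilon>0$ written in binary. The task is to find an $\varepsilon$-solution on $K^n$.*

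*(i) If (1.3) holds with $c=c(K)$, this can be done in polynomial time.*

*(ii) Otherwise the task is PPAD-hard. It remains CLS-hard when both $F_j$ are gradients of convex quadratic functions.*

*Proof.* (i) We apply the ellipsoid method to $S$, as is done for nonexpansive mappings in [11]. The mapping $S$ can be evaluated exactly in polynomial time. By Theorem 3.1, it has a fixed point $w^*$ whose norm is at most exponential in the input length.

Put $\varepsilon'=2\theta(1-\theta)\varepsilon$. If $\|w-Sw\|_\theta\le\varepsilon'$, then (3.6) gives an $\varepsilon$-solution. Otherwise, for every $w'$ with $\|w'-w^*\|_\theta\le\varepsilon'/2$,
$$\langle w-Sw,w-w'\rangle_\theta\ge\tfrac12\|w-Sw\|_\theta\big(\|w-Sw\|_\theta-\varepsilon'\big)>0.$$
So every unsuccessful point is separated from one fixed ball of radius $\varepsilon'/2$. By the volume bound for the central-cut ellipsoid method [9, Theorem 3.2.1], a successful point is found in polynomial time.

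(ii) The values of $\phi$ depend continuously on $B_0,a_0,e$. We may therefore take these data rational while keeping $\|e\|=1$, the stated properties of the linear part of $B_0$, and $\Lambda>1/h_1$. We also take $\ell$ and $\rho$ rational.

The graph of $P_K$ is a finite union of rational polyhedra, and hence so is the graph of $\phi$. Thus $\phi$ is piecewise affine with finitely many rational pieces. Let $[s_0-\delta,s_0+\delta]$ be a maximal interval on which its slope is $\Lambda$. This interval is bounded because $\phi$ is bounded.

The piecewise affine function $\omega(t)=t-\psi(t)$ is nondecreasing, vanishes exactly on $[-1,1]$, and has slope $1$ near $\pm\infty$. With $\pi=P_{[-1,1]}$, there is therefore a constant $D_0$ such that
$$\omega(t)\in N_{[-1,1]}(\pi(t)),\qquad|t-\pi(t)|\le D_0|\omega(t)|,\qquad|\psi(t)|\le D_0.\tag{3.14}$$

Let $N,g,\alpha$ be an instance of (2.1), and put $\Gamma=1+\sum|N_{ij}|+\sum|g_i|$. For rational $0<\lambda\le\rho/\Gamma$, use $Vu=\lambda(Nu+g)$ in (3.11). The resulting mappings are rational and affine. Their linear parts are self-adjoint if $N$ is symmetric. Set $\varepsilon=(1-\ell)\Lambda\delta\lambda^2/n$.

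For an $\varepsilon$-solution, (3.12) gives $\|u-\psi(\sigma)\|_\infty\le\lambda^2$. In particular, $\|u\|_\infty\le D_0+1$. We also have
$$\omega(\sigma)=u-\psi(\sigma)-\lambda(Nu+g).$$
Put $v=\pi(\sigma)$. By (3.14), $\|u-v\|_\infty=O(\lambda\Gamma)$, and consequently
$$\|Nv+g+\omega(\sigma)/\lambda\|_\infty=O(\lambda\Gamma^2),$$
with constants independent of the instance. Each $\omega(\sigma_i)$ is normal to $[-1,1]$ at $v_i$. So $v$ satisfies (2.1) once $\lambda$ is a sufficiently small fixed multiple of $\min\{1,\alpha\}/\Gamma^2$. This is a polynomial-time reduction, and Lemma 2.4(iii) completes the proof. □

The set $L^2(0,1;[0,1])$ is isometric to $L^2(0,1;K)$ for a square $K$, and cubes of even dimension are powers of a square. We thus obtain the following.

**Corollary 3.3.** *The system (1.1) on $\{v\in L^2(0,1):0\le v\le1\}$ has a solution for all $\zeta_j$-ism mappings if and only if*
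$$\nu_1\nu_2\le4\zeta_1\zeta_2.$$
*For fixed rational $\nu_j,\zeta_j$, the affine problem of Theorem 3.4 on the cubes $[0,1]^{2n}$ is solvable in polynomial time under this inequality, and is PPAD-hard otherwise.*

**Remark 3.1.** Theorem 3.2 concerns each individual set, whereas the nonexistence statement in Theorem 3.3 concerns pointwise constraints. Some restriction of this kind is necessary: on a compact set, Schauder's theorem gives a solution for all step sizes. We do not determine the range of existence for every individual noncompact set.
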